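\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\n{\mathbf{n}}
\def\m{\mathfrak{m}}
\def\Op{\operatorname{Op}}
\def\dist{\operatorname{dist}}
\begin{document}
\begin{frontmatter}
\title{Minimal time of the controllability from an interior sphere for the heat equation, and its absence in smooth planar domains other than concentric discs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We consider the Dirichlet heat equation in a smooth bounded domain of $\R^d$, $d\ge2$. A single control acts on a fixed subset, of positive surface measure, of the boundary of a closed ball contained in the domain. This is a multi-dimensional form of pointwise control, for which arithmetic obstructions and a minimal time are known in dimension one. Under a geometric condition, we prove null controllability in every positive time, with no arithmetic assumption on the sphere. In the plane the condition always holds, unless the domain is a concentric disc. In a convex domain of higher dimension it holds unless the boundary is tangent to a concentric sphere along a great circle, hence for almost every centre and every radius. For a concentric ball controlled from the whole sphere, the problem splits into pointwise problems with inverse-square potentials, and we give its minimal time.
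\end{abstract}
\end{frontmatter}

\section{Introduction}
This work deals with the heat equation driven by a source concentrated on a piece of a sphere. Let $d\ge 2$ and let $\Omega\subset\R^d$ be a bounded connected open set with $C^\infty$ boundary and outer normal $\n$. Let $B$ be an open ball of radius $r$ with $\overline B\subset\Omega$. Its centre is taken as the origin. Let $\Gamma$ be a measurable subset of $S=\partial B$ of positive surface measure. The control problem is
\begin{equation}\label{problem}
\left\{\begin{array}{ll}
u_t-\Delta u=h(t,x)\,\delta_\Gamma, & (t,x)\in(0,T)\times\Omega,\\
u=0, & (t,x)\in(0,T)\times\partial\Omega,\\
u(0,x)=u_0(x), & x\in\Omega,
\end{array}\right.
\end{equation}
where $\delta_\Gamma$ is the surface measure on $\Gamma$, $u_0\in L^2(\Omega)$ and $h\in L^2((0,T)\times\Gamma)$. For $d=2$, one may think of $\Gamma$ as a short circular arc. Throughout, $\|\cdot\|_U$ is the norm of $L^2(U)$, and $A=-\Delta$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$.

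\begin{definition}[Approximate controllability]
Equation \eqref{problem} is approximately controllable at time $T$ if, for each $u_0$, the final states $u(T)$ fill a dense subset of $L^2(\Omega)$ as $h$ varies.
\end{definition}
\begin{definition}[Null controllability]
Equation \eqref{problem} is null controllable at time $T$ if, for each $u_0$, some control $h$ gives $u(T)=0$.
\end{definition}
We shall use the usual dual formulations \cite[Chapter 2]{coron}.
\begin{proposition}\label{dual}
Approximate controllability at time $T$ holds if and only if $e^{-tA}\varphi_0=0$ on $(0,T)\times\Gamma$ implies $\varphi_0=0$. Null controllability at time $T$ holds if and only if, for some $C_T$,
\begin{equation}\label{obs}
\|e^{-TA}\varphi_0\|_\Omega^2\le C_T^2\int_0^T\|e^{-tA}\varphi_0\|_\Gamma^2\,dt,\qquad\forall\varphi_0\in L^2(\Omega).
\end{equation}
In that case there is a null control of norm at most $C_T\|u_0\|_\Omega$.
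\end{proposition}

\subsection{Background and motivations}
Dolecki \cite{dol} studied the heat equation on $(0,1)$ with a control at a point $b$. Rational points are not controllable, and an irrational point has the minimal time
$$\limsup_{n\to\infty}\frac{-\log|\sin(n\pi b)|}{n^2\pi^2}.$$
Allal and Salhi \cite{AS} obtained the analogous result for degenerate operators. Eddargani and Sbai \cite{ES} extended it to
\begin{equation}\label{ES}
u_t-(x^\alpha u_x)_x-\frac{\mu}{x^{2-\alpha}}u=\delta_b\,h(t),\qquad 0\le\alpha<1,\quad \mu\le\frac{(1-\alpha)^2}{4}.
\end{equation}
There the role of the rationals is played by powers of quotients of Bessel zeros.

For $\alpha=0$, the family \eqref{ES} contains the radial parts of the heat operator. If $\Omega$ is a ball concentric with $S$ and $\Gamma=S$, each spherical harmonic component of \eqref{problem} is an equation of the form \eqref{ES}. The obstructions of \cite{ES} are therefore present in every dimension. We ask what remains of them when the sphere is moved or the outer boundary is deformed. Variables then no longer separate, and the moment method \cite{FR71} does not apply, since the series of the inverse eigenvalues diverges.

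In general domains, null controllability is known from open sets \cite{LR,FI}, from sets of positive measure \cite{AEWZ}, and from sets of Hausdorff dimension larger than $d-1$ \cite{BM,GLMO}; see \cite{HWW} for logarithmic refinements. No criterion based on size alone can cover smooth hypersurfaces, because of the nodal sets of eigenfunctions. Galkowski and L\'eautaud \cite{GL} control from any hypersurface, but with two controls, a single layer and a double layer. Castro and Zuazua \cite{CZ} obtain approximate controllability by letting the hypersurface move. With one control on one fixed smooth hypersurface, the null controllability results that we know in the literature use a product structure \cite{samb,GLMO}. The question of a multi-dimensional version of Dolecki's theorem is raised in \cite{let}, and \cite{GLMO} asks whether algebraic curves can take the place of his points.

\subsection{Main results}
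By a plane we mean a two-dimensional linear subspace $\Pi$ of $\R^d$, so that it passes through the centre of $S$. Let $\n_\Pi$ be the orthogonal projection of $\n$ on $\Pi$. Our assumption is:
\begin{equation}\label{H}
\text{every plane }\Pi\text{ contains a point }x\in\partial\Omega\text{ such that}\quad r\,|\n_\Pi(x)|<|x\cdot\n(x)|<|x|.\tag{H}
\end{equation}
The first inequality says that the tangent hyperplane at $x$ misses the disc $\Pi\cap\overline B$. The second says that the normal at $x$ is not radial.

\begin{theorem}\label{main}
Assume \eqref{H}. Then \eqref{problem} is approximately controllable and null controllable at every time $T>0$. For each $\kappa>3$ there is $C=C(\Omega,B,\Gamma,\kappa)$ such that the null control can be chosen with
$$\|h\|_{(0,T)\times\Gamma}\le C\exp(C\,T^{-\kappa})\,\|u_0\|_\Omega .$$
\end{theorem}

To describe \eqref{H}, call \emph{contact circle} a circle centred at the origin, contained in $\partial\Omega$, and along which $\n(x)$ is parallel to $x$.

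\begin{proposition}\label{geom}
\begin{enumerate}[label=(\roman*)]
\item If $d=2$, then \eqref{H} holds if and only if $\Omega$ is not a disc concentric with $S$.
\item If $x\cdot\n(x)>0$ on $\partial\Omega$, then \eqref{H} holds if and only if there is no contact circle. If $\Omega$ is convex, \eqref{H} holds for almost every centre and every radius with $\overline B\subset\Omega$. If $\Omega$ is a ball, it holds for every sphere not concentric with $\Omega$.
\item Every $\Omega$ contains a nonempty open set $D$ such that \eqref{H} holds for almost every centre in $D$ and every radius with $\overline B\subset D$.
\end{enumerate}
\end{proposition}

The concentric ball behaves in the opposite way. For $\ell\ge0$, put $\nu_\ell=\ell+d/2-1$ and let $j_{\ell,1}<j_{\ell,2}<\cdots$ be the positive zeros of $J_{\nu_\ell}$. Define
$$\mathcal P=\Big\{\frac{j_{\ell,m}}{j_{\ell,n}}:\ \ell\ge0,\ n>m\ge1\Big\},\qquad
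\Phi_{\ell,n}(\rho)=\frac{\sqrt{2\rho}\,J_{\nu_\ell}(j_{\ell,n}\rho)}{|J'_{\nu_\ell}(j_{\ell,n})|},\qquad
T_0(r)=\limsup_{\ell+n\to\infty}\frac{-\log|\Phi_{\ell,n}(r)|}{j_{\ell,n}^2}.$$

\begin{theorem}\label{conc}
Let $\Omega$ be the unit ball centred at the origin, and let $\Gamma=S$.
\begin{enumerate}[label=(\roman*)]
\item If $r\in\mathcal P$, then \eqref{problem} is neither approximately nor null controllable, at any time.
\item If $r\notin\mathcal P$, it is approximately controllable at every time. It is null controllable for $T>T_0(r)$, and it is not for $T<T_0(r)$.
\item One has $T_0=0$ outside a set of Hausdorff dimension zero, and $T_0=+\infty$ on a dense $G_\delta$ subset of $(0,1)$.
\end{enumerate}
\end{theorem}

Theorem \ref{conc} follows from the method of \cite{dol,ES}, made uniform in $\ell$. Together with Theorem \ref{main}, it settles the question in the plane.

\begin{corollary}
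Let $d=2$. Unless $\Omega$ is a disc concentric with $S$, equation \eqref{problem} is null controllable in every time from every arc of $S$. In a concentric disc there is a dense $G_\delta$ set of radii for which it is null controllable in no time, even from the whole circle.
\end{corollary}

\begin{remark}
For $d\ge3$ the classification is not complete. For instance, we do not treat a sphere concentric with a non-spherical ellipsoid of revolution. We do not claim that the restriction $\kappa>3$ is optimal.
\end{remark}

The proof of Theorem \ref{main} goes as follows. A sum $u$ of eigenfunctions of frequency at most $\Lambda$ whose heat flow is very small on $\Gamma$ is close to a sum $v$ of Dirichlet eigenfunctions of $B$. These are entire functions, and $u-v$ stays small up to less than a wavelength from $\partial\Omega$. Among the roughly $\Lambda^2$ Bessel zeros involved, only $O(\Lambda^{3/2})$ are very close to a zero of a neighbouring order. Hence a polynomial in $\Delta$ of degree $o(\Lambda^2)$ extracts from $v$ a quasimode with a sparse set of angular degrees. Sparseness makes the set of rays carrying this quasimode invariant under rotations in their own planes. These rays meet $\overline B$, and their set is invariant under reflection on $\partial\Omega$. Condition \eqref{H} excludes such a set.

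\section{Well-posedness and spectral properties}
\subsection{Functional framework and well-posedness}
By the trace theorem, $h\delta_\Gamma\in L^2(0,T;H^{-1}(\Omega))$. So \eqref{problem} has a unique solution in $L^2(0,T;H^1_0(\Omega))\cap C([0,T];L^2(\Omega))$. The trace theorem and the energy identity also give
\begin{equation}\label{adm}
\int_0^\infty\|e^{-tA}w\|_\Gamma^2\,dt\le C\|w\|_\Omega^2 .
\end{equation}
Let $E_\Lambda$ be the span of the eigenfunctions of $A$ with eigenvalue at most $\Lambda^2$. We write $\Omega_t=\{x\in\Omega:\dist(x,\partial\Omega)>t\}$ and $B_\rho=\{|x|<\rho\}$.

Until the end of Section \ref{NC} we rescale so that $r=1$, and we fix $R\ge2$ with $\overline\Omega\subset B_R$.

\subsection{Spectral analysis of the inner ball}
A \emph{mode} of degree $\ell$ and frequency $j=j_{\ell,n}$ is a function
$$\psi(\rho\theta)=\rho^{1-d/2}J_{\nu_\ell}(j\rho)\,Y(\theta),\qquad \rho>0,\ \theta\in S,$$
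where $Y$ is a spherical harmonic of degree $\ell$. It solves $-\Delta\psi=j^2\psi$ in all of $\R^d$. The modes span the eigenspaces of the positive Dirichlet Laplacian $A_B$ of $B$. Modes of different degrees are orthogonal on every $B_\rho$. Let $F_\Lambda$ be the span of the modes of frequency at most $2\Lambda$.

The three lemmas of this section are proved in \ref{appA}.

\begin{lemma}\label{bessel}
One has $j_{\ell,1}^2\ge\nu_\ell^2+4$ and $j_{\ell,n+1}-j_{\ell,n}>3$. Every mode $\psi$ of frequency $j$ satisfies
\begin{equation}\label{doubling}
\|\psi\|_{B_{R_2}}^2\le\frac{R_2^2}{R_1^2-1+4j^{-2}}\,\|\psi\|_{B_{R_1}}^2,\qquad 1\le R_1\le R_2 .
\end{equation}
\end{lemma}
Thus $F_\Lambda$ involves at most $\Lambda$ frequencies in each degree and $O(\Lambda^2)$ in all. By \eqref{doubling} and the Cauchy--Schwarz inequality,
\begin{equation}\label{growth}
\|v\|_{B_R}\le R\Lambda^2\|v\|_B,\qquad v\in F_\Lambda,\quad\Lambda\ge1 .
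\end{equation}

We say that a set of integers is \emph{$Q$-sparse} if each closed interval of length $Q$ contains at most two of its elements.

\begin{lemma}\label{reson}
Fix an integer $Q\ge2$.
\begin{enumerate}[label=(\roman*)]
\item For $\Lambda\ge4$, let $\mathcal R_\Lambda$ be the set of the frequencies $j_{\ell,n}\le2\Lambda$ such that $|j_{\ell,n}-j_{\ell+m,n'}|\le2\Lambda^{-1/2}$ for some $1\le m\le Q$ and some $n'$. Then $\#\mathcal R_\Lambda\le C_Q\Lambda^{3/2}$.
\item There is $k_Q$ such that, for $k\ge k_Q$, the degrees having a frequency in $[k-8k^{-2},k+8k^{-2}]$ form a $Q$-sparse set.
\end{enumerate}
\end{lemma}

\subsection{Auxiliary results}
The first one is a known variant of Ingham's inequality (see \cite{KL}).

\begin{lemma}\label{ingham}
Given $\varepsilon,\delta,s_0>0$, there are $L,C>0$ with the following property. Let $\omega_1<\dots<\omega_N$ satisfy $\omega_{l+1}-\omega_l\ge\delta$ and $\omega_{l+4}-\omega_l\ge L$. Let $f(s)=\sum_l e^{i\omega_ls}f_l$, with $f_l$ in a Hilbert space. Then
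$$\int_{-s_0}^{s_0}\|f\|^2ds\le C\sum_l\|f_l\|^2\le C^2\int_{-\varepsilon}^{\varepsilon}\|f\|^2ds .$$
\end{lemma}

\begin{theorem}[{\cite{ves,AE}}]\label{small}
Let $U$ be a ball of $\R^m$ and let $E\subset U$ have positive measure. Suppose that $|\partial^\alpha f|\le \mathcal M\,\alpha!\,\varrho^{-|\alpha|}$ for all $\alpha$ on the concentric ball of double radius. Then $\sup_U|f|\le C\|f\|_E^\vartheta \mathcal M^{1-\vartheta}$, where $C$ and $\vartheta\in(0,1)$ depend only on $U$, $E$ and $\varrho$.
\end{theorem}

We refer to \cite{zw} for semiclassical measures. At the boundary we need only the law of transversal reflection.

\begin{theorem}[{see \cite{GLe,BL,GSW}}]\label{refl}
Let $\hbar\to0$, and let $u_\hbar\in D(A)$ be bounded in $L^2(\Omega)$ with $\|(\hbar^2A-1)u_\hbar\|_\Omega=o(\hbar)$. The support of any semiclassical measure of $u_\hbar$ in $\Omega\times\R^d$ is invariant, forward and backward, along pieces of billiard trajectories that meet $\partial\Omega$ transversally.
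\end{theorem}

\section{Approximate controllability from a sphere}
We use Siegel's theorem: for rational $\nu\ge0$ and an integer $m\ge1$, the functions $J_\nu$ and $J_{\nu+m}$ have no common positive zero \cite[\S15.28]{watson}.

\begin{lemma}\label{unique}
Assume \eqref{H}. A nonzero sum of modes with a common frequency does not vanish identically on $\partial\Omega$.
\end{lemma}
\begin{proof}
By Siegel's theorem, the sum is a single mode $\rho^{1-d/2}J_{\nu_\ell}(j\rho)Y(\theta)$. By \eqref{H}, there is a boundary point with $0<|x\cdot\n|<|x|$. Near it, $\partial\Omega$ is a graph $\rho=f(\theta)$ with $\nabla f\ne0$. Both $J_{\nu_\ell}(jf(\theta))$ and $Y(\theta)$ have nowhere dense zero sets there. Their product is therefore not identically zero.
\end{proof}

Suppose that $e^{-tA}\varphi_0=0$ on $(0,T)\times\Gamma$. By analyticity in time and uniqueness for Dirichlet series, the component $\phi$ of $\varphi_0$ in each eigenspace of $A$ vanishes on $\Gamma$. Since $\phi$ is analytic and $S$ is connected, $\phi$ vanishes on $S$. Hence $\phi$ is a sum of modes with a common frequency in $B$, and then in $\Omega$. Lemma \ref{unique} gives $\phi=0$. This proves the approximate controllability in Theorem \ref{main}.

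\section{Null controllability from a sphere}\label{NC}
Condition \eqref{H} is assumed in this section. The main step is the following estimate.

\begin{theorem}\label{spec}
Let $3/2<\gamma<2$. For all sufficiently large $\Lambda$,
$$\|u\|_\Omega^2\le e^{\Lambda^\gamma}\int_0^{\Lambda^{-2}}\|e^{-tA}u\|_\Gamma^2\,dt,\qquad\forall u\in E_\Lambda .$$
\end{theorem}

\subsection{Sparse sums of modes are not quasimodes of $\Omega$}

\begin{proposition}\label{noquasi}
There is an integer $Q\ge2$ for which no triple $(k,u,v)$ has all the following properties.
\begin{enumerate}[label=(\alph*)]
\item $k\ge Q$, $\|v\|_{B_R}=1$ and $v=\sum_{\ell\in X}v_\ell$, where $X$ is $Q$-sparse and $v_\ell$ is a mode of degree $\ell$ with frequency in $[k-1/Q,k+1/Q]$.
\item $u\in D(A)$, $\|u\|_\Omega\le3$, $\|(A-k^2)u\|_\Omega\le k/Q$ and $\|u-v\|_{\Omega_{1/Q}}\le1/Q$.
\end{enumerate}
\end{proposition}

\begin{proof}
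Suppose that there is such a triple for each $Q$. We let $Q\to\infty$ and put $\hbar=1/k$.

\smallskip\noindent\textbf{Step 1: the measure.}
By \eqref{doubling} and orthogonality, $\|v\|_{B_\rho}=O(1)$ and $\|(\hbar^2\Delta+1)v\|_{B_\rho}=o(\hbar)$ for each $\rho$. Along a subsequence, $v$ has a semiclassical measure $\m$ on $\R^d\times\R^d$:
$$\|\Op(a)v\|^2\to\int|a|^2\,d\m,\qquad a\in C_c^\infty(\R^{2d}).$$
Here and below, $v$ is tacitly multiplied by a radial cut-off equal to $1$ on a large ball. The measure $\m$ is carried by $\{|\xi|=1\}$ and is invariant under $(x,\xi)\mapsto(x+t\xi,\xi)$. Its projection on the $x$ variable is the weak limit of $|v|^2dx$. In particular, its support $K$ is not empty.

By (b), the restriction of $\m$ to $\Omega\times\R^d$ is the measure of $u$. Theorem \ref{refl} and the invariance along straight lines give
\begin{equation}\label{Krefl}
(x,\xi)\in K,\quad x\in\partial\Omega,\quad\xi\cdot\n\neq0\quad\Longrightarrow\quad\big(x,\xi-2(\xi\cdot\n)\n\big)\in K .
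\end{equation}

\smallskip\noindent\textbf{Step 2: the rays meet $\overline B$.}
Let $\mathcal L$ act in the angular variable, multiplying the harmonics of degree $\ell$ by $\nu_\ell$. Then
$$\hbar^2\mathcal L^2=-\hbar^2\sum_{l<m}(x_l\partial_m-x_m\partial_l)^2+\hbar^2\nu_0^2$$
has the principal symbol $|x\wedge\xi|^2=|x|^2|\xi|^2-(x\cdot\xi)^2$.

Let $w$ be a subsum of $v$ in which $\hbar\nu_\ell\le q$. Then $\|(\hbar^2\mathcal L^2)^Nw\|_{B_\rho}\le q^{2N}\|w\|_{B_\rho}$ for all $N$. So any measure $\m'$ of $w$ satisfies $\int|a|^2|x\wedge\xi|^{4N}d\m'\le C_aq^{4N}$. Letting $N\to\infty$, we see that $\m'$ is carried by $\{|x\wedge\xi|\le q\}$.

By Lemma \ref{bessel}, this applies to $v$ itself for every $q>1$. Hence
$$p:=\max_K|x\wedge\xi|\le1 .$$
The maximum exists, since it can be computed on the compact set $K\cap\{x\cdot\xi=0\}$.

\smallskip\noindent\textbf{Step 3: rotation of the rays when $p>0$.}
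The Hamiltonian flow $\Theta_s$ of $|x\wedge\xi|^2$ rotates $x$ and $\xi$ in the plane that they span, with angular speed $2|x\wedge\xi|$. We claim that an orbit of $\Theta_s$ in $\{|x\wedge\xi|=p\}$ is either contained in $K$ or disjoint from $K$.

Let $z\notin K$ belong to such an orbit. Choose $\varepsilon>0$ and $a\in C_c^\infty(\{|x\wedge\xi|>p/2\})$ such that $a(z)=1$, and $a\circ\Theta_s=0$ on $K$ for $|s|\le\varepsilon$. Let $X'=\{\ell\in X:\hbar\nu_\ell>p/2\}$ and
$$f(s)=\Op(a)\,e^{-is\hbar\mathcal L^2}\sum_{\ell\in X'}v_\ell=\sum_{\ell\in X'}e^{-is\hbar\nu_\ell^2}\,\Op(a)v_\ell .$$
Egorov's theorem gives $e^{is\hbar\mathcal L^2}\Op(a)e^{-is\hbar\mathcal L^2}=\Op(a\circ\Theta_s)+O(\hbar)$, since the symbols $a\circ\Theta_s$ are supported in a fixed compact set. By Step 2, the omitted terms of $v$ carry no mass in $\{|x\wedge\xi|>p/2\}$. Therefore
$$\|f(s)\|^2\to\int|a\circ\Theta_s|^2d\m,$$
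boundedly in $s$.

For $\ell>\ell'$ in $X'$ we have $\hbar\nu_\ell^2-\hbar\nu_{\ell'}^2\ge p(\ell-\ell')$. As $X$ is $Q$-sparse and $Q\to\infty$, Lemma \ref{ingham} applies with $\delta=p$. For every $s_0$ it yields
$$\int_{-s_0}^{s_0}\int|a\circ\Theta_s|^2d\m\,ds\le C\int_{-\varepsilon}^{\varepsilon}\int|a\circ\Theta_s|^2d\m\,ds=0 .$$
So the orbit of $z$ misses $K$, as claimed.

\smallskip\noindent\textbf{Step 4: the case $p>0$ is impossible.}
Take $(x_1,\xi_1)\in K$ with $|x_1\wedge\xi_1|=p$, and let $\Pi$ be the span of $x_1$ and $\xi_1$. By Steps 1 and 3, $K$ contains every $(x,\xi)\in\Pi\times\Pi$ with $|\xi|=1$ and $x\wedge\xi=x_1\wedge\xi_1$.

Let $x\in\Pi\cap\partial\Omega$ be given by \eqref{H}, and put $\theta=x/|x|$. Changing the sign of $\n$ if needed, we have $c:=\theta\cdot\n\in(0,1)$. Since $|x|>1\ge p$, the set $K$ contains two points $(x,\xi^\pm)$ with
$$\xi^\pm=\pm b\,\theta+\eta,\qquad\eta\in\Pi,\quad\eta\perp\theta,\quad|\eta|=p/|x|,\quad b=\sqrt{1-|\eta|^2}>0 .$$
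The points $y^\pm=x\mp b|x|\xi^\pm$ lie in $\Pi$ and have norm $p\le1$. So \eqref{H} gives $y^\pm\cdot\n\le|\n_\Pi|<x\cdot\n$, that is, $\pm\xi^\pm\cdot\n>0$.

Let $\xi$ be one of $\xi^\pm$, and let $\xi'=\xi-2(\xi\cdot\n)\n$. By \eqref{Krefl} and the maximality of $p$, we have $|x\wedge\xi'|\le|x\wedge\xi|$. Equivalently,
$$0\le(\theta\cdot\xi')^2-(\theta\cdot\xi)^2=4c\,(\xi\cdot\n)\,(c\,\xi\cdot\n-\theta\cdot\xi).$$
Hence $c\,\xi^+\cdot\n\ge b$ and $c\,\xi^-\cdot\n\le-b$. Subtracting gives $2bc^2\ge2b$, which contradicts $c<1$.

\smallskip\noindent\textbf{Step 5: the case $p=0$ is impossible.}
Now $K$ consists of lines through the origin. Let $G\subset S$ be the set of the directions $x/|x|$ of the boundary points where $0<|x\cdot\n|<|x|$. It is open, and by \eqref{H} it meets every great circle. At such a boundary point, a radial ray is reflected into a non-radial one. By \eqref{Krefl}, $K$ has no point above the cone $\{\rho\theta:\rho>0,\ \theta\in G\}$.

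The set of great circles is compact, so there are open sets $G_0\Subset G_1\Subset G$ such that $G_0$ still meets every great circle. Then
$$\|Y\|_S\le C\|Y\|_{G_0}$$
for all spherical harmonics $Y$, uniformly in the degree. For large degrees this follows from the invariance of their semiclassical measures under the geodesic flow, and for bounded degrees from analyticity.

Fix $0<\varepsilon<\dist(G_0,S\setminus G_1)$. For $\rho\in[1,2]$, write $g=v(\rho\,\cdot)=\sum_{\ell\in X}Y_\ell$. By finite speed of propagation, $\cos(s\mathcal L)g=\cos(s\mathcal L)(1_{G_1}g)$ on $G_0$ for $|s|\le\varepsilon$. Lemma \ref{ingham}, applied to the set of frequencies $\{\pm\nu_\ell:\ell\in X\}$ with $\delta=1$, gives
$$\|g\|_S^2\le C\sum_{\ell\in X}\|Y_\ell\|_{G_0}^2\le C\int_{-\varepsilon}^\varepsilon\|\cos(s\mathcal L)g\|_{G_0}^2\,ds\le C\|g\|_{G_1}^2 .$$
After integration in $\rho\in[1,2]$, the right-hand side tends to $0$. So $K$ has no point above $\{1<|x|<2\}$. This is absurd, since every line through the origin crosses that shell.
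\end{proof}

From now on, $Q$ is the integer given by Proposition \ref{noquasi}.

\subsection{From the sphere to the boundary}
Fix $3/2<\gamma_2<\gamma_1<\gamma$. A polynomial $P$ is called \emph{admissible} if $\deg P\le\Lambda^{\gamma_2}$ and $|P|\le\exp(\Lambda^{\gamma_2})$ on $[0,4\Lambda^2]$. We write $w_P=P(-\Delta)w$.

\begin{lemma}\label{transfer}
Let $\Lambda$ be large, and let $u\in E_\Lambda$ satisfy
\begin{equation}\label{bad}
\|u\|_\Omega=1,\qquad\int_0^{\Lambda^{-2}}\|e^{-tA}u\|_\Gamma^2\,dt\le e^{-\Lambda^\gamma}.
\end{equation}
Let $\Pi_\Lambda$ be the orthogonal projection of $L^2(B)$ on $F_\Lambda$, and let $v=\Pi_\Lambda u$, seen as a function on $\R^d$. Then every admissible $P$ satisfies
\begin{equation}\label{tr}
\|u_P\|_\Omega\le2\|v_P\|_\Omega+\Lambda^{-1},\qquad\|u_P-v_P\|_{\Omega_{1/\Lambda}}\le\Lambda^{-1}\big(1+\|v_P\|_\Omega\big).
\end{equation}
\end{lemma}

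\begin{proof}
Put $M=\lceil\Lambda^{\gamma_1}\rceil$. The constants $c,C>0$ may change from line to line, and do not depend on $\Lambda$, $u$ or $P$.

\smallskip\noindent\textbf{Step 1: smallness on $S$.}
For $w\in E_\Lambda$, the function $\cosh(s\sqrt A)w$ is harmonic in $\R\times\Omega$; this is the lifting of \cite{LR,JL}. So $w$ extends holomorphically to a fixed complex neighbourhood of $S$, with the bound $Ce^\Lambda\|w\|_\Omega$. Hence
$$f(z,x)=(e^{-z\Lambda^{-2}A}u)(x)$$
is holomorphic and bounded by $Ce^\Lambda$ in a fixed complex neighbourhood of $\{|z|\le3\}\times S$.

By \eqref{bad}, $\|f\|^2_{(0,1)\times\Gamma}\le\Lambda^2e^{-\Lambda^\gamma}$. Theorem \ref{small}, applied along a finite chain of analytic charts, gives $|f|\le e^{-c\Lambda^\gamma}$ on $[0,1]\times S$. The two-constants theorem in $z$ extends this bound to $|z|\le1$. By Cauchy's inequalities, $|A^mu|\le m!\,\Lambda^{2m}e^{-c\Lambda^\gamma}$ on $S$. Since $M\log\Lambda=o(\Lambda^\gamma)$, we get
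$$\sup_S|A^mu|\le e^{-c\Lambda^\gamma},\qquad 0\le m\le2M .$$

\smallskip\noindent\textbf{Step 2: smallness in $B$.}
Let $u_m=(A^mu)|_B$, and let $b_m$ be the harmonic function in $B$ equal to $u_m$ on $S$. Then $u_m=A_B^{-1}u_{m+1}+b_m$, and $\|b_m\|_B\le Ce^{-c\Lambda^\gamma}$ for $m\le2M$. Iterating this identity upwards and downwards gives
$$(1-\Pi_\Lambda)u_m=A_B^{-M}(1-\Pi_\Lambda)u_{m+M}+\sum_{l<M}A_B^{-l}(1-\Pi_\Lambda)b_{m+l},\qquad
\Pi_\Lambda u_m=A_B^mv-\sum_{l<m}A_B^{m-l}\Pi_\Lambda b_l .$$
We have $\|u_{m+M}\|_B\le\Lambda^{2(m+M)}$, $\|A_B^{-1}(1-\Pi_\Lambda)\|\le(2\Lambda)^{-2}$ and $\|A_B\Pi_\Lambda\|\le(2\Lambda)^2$. It follows that
$$\|\Delta^m(u-v)\|_B\le2\cdot4^{-M}(2\Lambda)^{2m},\qquad 0\le m\le M .$$
By Bernstein's inequality, a polynomial of degree $N$ bounded by $1$ on $[0,1]$ is bounded by $6^N$ on the unit disc. So the coefficients of $P$ in the variable $\lambda/4\Lambda^2$ have absolute sum at most $\exp(C\Lambda^{\gamma_2})$.

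Put $g=u_P-v_P$ and $\mathcal N=1+\|u_P\|_\Omega+\|v_P\|_\Omega$. Using also \eqref{growth}, we obtain
$$\|\Delta^mg\|_B\le e^{-M}(2\Lambda)^{2m}\quad(m\le M/2),\qquad\|\Delta^mg\|_\Omega\le C\Lambda^2(2\Lambda)^{2m}\mathcal N\quad(m\ge0).$$
The function $W(s,x)=\sum_m\frac{s^{2m}}{(2m)!}(-\Delta)^mg(x)$ is harmonic in $\R\times\Omega$. Splitting the series at $m=M/2$ and using $M/\Lambda\to\infty$, we find, for $|s|\le1$,
\begin{equation}\label{W}
\|W(s)\|_\Omega\le C\Lambda^2e^{2\Lambda|s|}\mathcal N,\qquad\|W(s)\|_B\le e^{-M/2}\mathcal N .
\end{equation}

\smallskip\noindent\textbf{Step 3: smallness close to $\partial\Omega$.}
For a ball $\mathcal B\subset\R\times\Omega$, let $t\mathcal B$ be the concentric ball dilated by $t$. The expansion of $W$ in harmonic polynomials shows that $\log\|W\|_{t\mathcal B}$ is a convex increasing function of $\log t$. Hence
\begin{equation}\label{three}
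\|W\|_{(1-\sigma)\mathcal B}\le\|W\|_{\frac12\mathcal B}^{\sigma}\,\|W\|_{\mathcal B}^{1-\sigma},\qquad0<\sigma\le1/2 .
\end{equation}
Let $\rho_0<1$ be such that $\Omega$ has an interior tangent ball of radius $\rho_0$ at each boundary point. From \eqref{W}, \eqref{three} and a fixed finite chain of balls, we get
\begin{equation}\label{interior}
\|W\|_{(-1/2,1/2)\times\Omega_{\rho_0/2}}\le e^{-cM}\mathcal N .
\end{equation}
Choose $\beta\in(1/2,\gamma_1-1)$ and put $\sigma=\Lambda^{-\beta}$. Then
$$\Lambda=o(M\sigma),\qquad M\sigma^2\ge\Lambda^{2-\gamma_1},\qquad\sigma^2=o(1/\Lambda).$$
Let $\rho_1=2\sigma\rho_0$ and $y\in\partial\Omega$. For $l=0,1$, let $\mathcal B_l$ be the ball of centre $(0,y-\rho_l\n(y))$ and radius $\rho_l$. By \eqref{W}, $\|W\|_{\mathcal B_l}\le C\Lambda^2e^{2\Lambda\rho_l}\mathcal N$. The bound \eqref{interior} holds on $\frac12\mathcal B_0$, and $\frac12\mathcal B_1\subset(1-\sigma)\mathcal B_0$. Two applications of \eqref{three} therefore give
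\begin{align*}
\|W\|_{(1-\sigma)\mathcal B_0}&\le C\Lambda^2e^{2\Lambda-cM\sigma}\mathcal N\le e^{-cM\sigma/2}\mathcal N,\\
\|W\|_{(1-\sigma)\mathcal B_1}&\le C\Lambda^2e^{4\Lambda\sigma-cM\sigma^2/2}\mathcal N\le e^{-cM\sigma^2/4}\mathcal N .
\end{align*}
Put $t=2\sigma\rho_1=o(1/\Lambda)$. For $t\le\tau\le\rho_0$, the ball of centre $(0,y-\tau\n(y))$ and radius $t/2$ lies in $(1-\sigma)\mathcal B_0$ if $\tau\ge\rho_1$, and in $(1-\sigma)\mathcal B_1$ otherwise. Now $g=W(0,\cdot)$, and $1/t$ is bounded by a power of $\Lambda$. The mean value property, together with \eqref{interior} for the points of $\Omega_{\rho_0}$, gives
$$\|g\|_{\Omega_t}\le\Lambda^{-2}\mathcal N .$$

In the remaining collar, Hardy's inequality gives $\|u_P\|_{\Omega\setminus\Omega_t}\le Ct\|\nabla u_P\|_\Omega\le Ct\Lambda\|u_P\|_\Omega$. Thus
$$\|u_P\|_\Omega\le\|v_P\|_\Omega+\Lambda^{-2}\mathcal N+o(1)\|u_P\|_\Omega .$$
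The last two displays imply \eqref{tr}.
\end{proof}

\subsection{Selection of a sparse sum of modes}

\begin{lemma}\label{select}
Let $\Lambda$ be large and $v\in F_\Lambda\setminus\{0\}$. There are a frequency $k\le2\Lambda$ and a polynomial $P$, with $\deg P\le C\Lambda^{3/2}\log\Lambda$ and $|P|\le2$ on $[0,4\Lambda^2]$, such that $v_P=v^\sharp+v^\flat$ with $v^\sharp,v^\flat\in F_\Lambda$ and:
\begin{enumerate}[label=(\roman*)]
\item $\|v^\sharp\|_B\ge\exp(-C\Lambda^{3/2}\log\Lambda)\|v\|_B$ and $\|v^\flat\|_B\le\Lambda^{-6}\|v^\sharp\|_B$;
\item the modes of $v^\sharp$ have frequencies within $\Lambda^{-1/2}$ of $k$, and their degrees form a $Q$-sparse set if $k\ge k_Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are $O(\Lambda^2)$ frequencies. So each nonzero $w\in F_\Lambda$ has a \emph{dominant} frequency, whose component has norm at least $c\Lambda^{-1}\|w\|_B$. Put $N_0=\#\mathcal R_\Lambda\le C\Lambda^{3/2}$ and
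$$P_0(\lambda)=\prod_{j'\in\mathcal R_\Lambda}\frac{\lambda-j'^2}{4\Lambda^2}.$$
Each factor is bounded by $1$ on $[0,4\Lambda^2]$. Since all frequencies are at least $2$, a factor has modulus at least $\Lambda^{-4}$ at $\lambda=j^2$ whenever $j$ is a frequency with $|j-j'|\ge\Lambda^{-2}$.

\smallskip\noindent\textbf{First case:} $\|v_{P_0}\|_B\ge\Lambda^{-8N_0-8}\|v\|_B$.
Let $k$ be a dominant frequency of $v_{P_0}$, and let $\eta=\Lambda^{-1/2}$. With the Chebyshev polynomial $\mathsf T_N$, define
$$q(y)=\mathsf T_N\Big(1+\frac{\eta^2-y^2}{8\Lambda^2}\Big)\Big/\,\mathsf T_N\Big(1+\frac{\eta^2}{8\Lambda^2}\Big).$$
Then $q(0)=1$ and $|q|\le1$ on $[-4\Lambda,4\Lambda]$. The denominator is at least $\frac12(1+\eta/2\Lambda)^N$. So, for some $N\le C\Lambda^{3/2}\log\Lambda$, we have $|q(y)|\le\Lambda^{-8}$ when $\eta\le|y|\le4\Lambda$.

As $q$ is even, $P_1(j^2)=q(j-k)+q(j+k)$ defines a polynomial $P_1$ of degree $N$, and $P_1(k^2)\ge1/2$. Take $P=P_0P_1$, and let $v^\sharp$ be the part of $v_P$ with $|j-k|\le\eta$. Then
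$$\|v^\sharp\|_B\ge c\Lambda^{-1}\|v_{P_0}\|_B,\qquad\|v^\flat\|_B\le2\Lambda^{-8}\|v_{P_0}\|_B,$$
which gives (i). No frequency of $v^\sharp$ lies in $\mathcal R_\Lambda$. Hence any two of its degrees differ by more than $Q$, which gives (ii).

\smallskip\noindent\textbf{Second case:} $\|v_{P_0}\|_B<\Lambda^{-8N_0-8}\|v\|_B$.
Let $k$ be a dominant frequency of $v$. Write $P_0=PP_2$, where $P_2$ collects the factors with $|j'-k|\le\Lambda^{-2}$. Let $v^\sharp$ be the part of $v_P$ with $|j-k|\le2\Lambda^{-2}$. We have $|P(k^2)|\ge\Lambda^{-4N_0}$, and $|P_2(j^2)|\ge\Lambda^{-4N_0}$ for the frequencies $j$ of $v^\flat$. Hence
$$\|v^\sharp\|_B\ge c\Lambda^{-4N_0-1}\|v\|_B,\qquad\|v^\flat\|_B\le\Lambda^{4N_0}\|v_{P_0}\|_B\le\Lambda^{-4N_0-8}\|v\|_B,$$
which gives (i). Since $2\Lambda^{-2}\le8k^{-2}$, Lemma \ref{reson}(ii) gives (ii).
\end{proof}

\subsection{Proof of Theorem \ref{spec}}
Suppose that \eqref{bad} holds for some $u\in E_\Lambda$ along a sequence $\Lambda\to\infty$, and let $v$ be as in Lemma \ref{transfer}. From \eqref{tr} with $P=1$ and \eqref{growth}, we get $\|v\|_B\ge c\Lambda^{-2}$.

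Apply Lemma \ref{select}, and multiply $P$ by a constant so that $\|v^\sharp\|_{B_R}=1$. This constant is at most $\exp(C\Lambda^{3/2}\log\Lambda)$. Hence both $P$ and $(\lambda-k^2)P$ are admissible.

By Lemma \ref{bessel}, $v^\sharp$ has at most one frequency in each degree, so its modes are orthogonal on $B_R$. Together with \eqref{growth}, this gives
$$\|(\Delta+k^2)v^\sharp\|_{B_R}\le3k\Lambda^{-1/2},\qquad\|v^\flat\|_{B_R}+\|(\Delta+k^2)v^\flat\|_{B_R}\le C\Lambda^{-2}.$$
Applying \eqref{tr} to the two polynomials, we obtain
$$\|u_P\|_\Omega\le3,\qquad\|(A-k^2)u_P\|_\Omega\le Ck\Lambda^{-1/2},\qquad\|u_P-v^\sharp\|_{\Omega_{1/\Lambda}}\le C\Lambda^{-1}.$$
If $\Lambda$ is large and $k\ge\max(Q,k_Q)$, the triple $(k,u_P,v^\sharp)$ contradicts Proposition \ref{noquasi}.

So $k$ is bounded. The frequencies form a discrete set, and we may assume that $k$ is constant. For large $\Lambda$, all the modes of $v^\sharp$ then have frequency $k$. A subsequence of $v^\sharp$ converges to a nonzero sum $\psi$ of such modes. The sequence $u_P$ is bounded in $H^1_0(\Omega)$ and tends to $\psi$ in $L^2_{\rm loc}(\Omega)$. Thus $\psi=0$ on $\partial\Omega$, which contradicts Lemma \ref{unique}.\qed

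\subsection{End of the proof of Theorem \ref{main}}
We use Miller's form \cite{miller} of the Lebeau--Robbiano method. Given $\kappa>3$, define $\gamma\in(3/2,2)$ by $\kappa=\gamma/(2-\gamma)$. Put $L=2^\kappa+1$. For small $\tau>0$, define $\Lambda$ by $\Lambda^2\tau=L\Lambda^\gamma$. Then $\Lambda^\gamma=(L/\tau)^\kappa$ and $\Lambda^{-2}\le\tau/2$.

Let $\varphi(t)=e^{-tA}\varphi_0$, and write $\varphi(\tau/2)=w+w'$ with $w\in E_\Lambda$ and $w'\perp E_\Lambda$. Then $\|w'\|_\Omega^2\le e^{-L\Lambda^\gamma}\|\varphi_0\|_\Omega^2$. Theorem \ref{spec} for $w$ and \eqref{adm} for $w'$ give
$$\|\varphi(\tau)\|_\Omega^2\le2e^{\Lambda^\gamma}\Big(\int_0^\tau\|\varphi\|_\Gamma^2\,dt+Ce^{-L\Lambda^\gamma}\|\varphi_0\|_\Omega^2\Big).$$
Put $\chi(\tau)=\frac12\exp(-(L/\tau)^\kappa)$. For small $\tau$ we have $Ce^{-L\Lambda^\gamma}\le\chi(\tau/2)$. Replacing $\varphi_0$ by $\varphi(\tau)$, we get
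$$\chi(\tau)\|\varphi(2\tau)\|_\Omega^2-\chi(\tau/2)\|\varphi(\tau)\|_\Omega^2\le\int_\tau^{2\tau}\|\varphi\|_\Gamma^2\,dt .$$
For small $T$, summing over $\tau=2^{-l}T$, $l\ge1$, gives \eqref{obs} with $C_T^2=1/\chi(T/2)$. For larger $T$, the control is extended by zero. Theorem \ref{main} now follows from Proposition \ref{dual}.\qed

\section{The concentric ball}
Here $\Omega=B_1$, $\Gamma=S$ and $0<r<1$. Put $\lambda_{\ell,n}=j_{\ell,n}^2$. An orthonormal basis of eigenfunctions of $A$ is formed by the functions $\rho^{(1-d)/2}\Phi_{\ell,n}(\rho)Y(\theta)$, where $Y$ runs over an orthonormal basis of the harmonics of degree $\ell$. The $\Phi_{\ell,n}$ are the eigenfunctions of \eqref{ES} for $\alpha=0$ and $\mu=1/4-\nu_\ell^2$. By orthogonality on $S$, \eqref{obs} is equivalent to
\begin{equation}\label{obsl}
\sum_na_n^2e^{-2\lambda_{\ell,n}T}\le C_T^2\|f\|_{(0,T)}^2,\qquad f(t)=\sum_na_n\Phi_{\ell,n}(r)e^{-\lambda_{\ell,n}t},
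\end{equation}
for all $\ell$ and all square-summable real sequences $(a_n)$.

\subsection{Negative result}
If $r\in\mathcal P$, some eigenfunction vanishes on $S$, and Theorem \ref{conc}(i) follows from Proposition \ref{dual}. If $r\notin\mathcal P$, inequality \eqref{obsl} with a single term gives $e^{-\lambda_{\ell,n}T}\le C_T|\Phi_{\ell,n}(r)|$ for all $\ell,n$. This forces $T\ge T_0(r)$.

\subsection{Positive result}
We use the following theorem \cite{FR74,CMV}. If positive numbers $\lambda_n$ satisfy $\sqrt{\lambda_{n+1}}-\sqrt{\lambda_n}\ge3$, then $(e^{-\lambda_nt})$ has a biorthogonal family $(q_n)$ in $L^2(0,T)$ with $\|q_n\|\le Ce^{C\sqrt{\lambda_n}}$, where $C$ depends only on $T$. By Lemma \ref{bessel}, it applies uniformly in $\ell$ and gives
$$|a_n\Phi_{\ell,n}(r)|\le Ce^{Cj_{\ell,n}}\|f\|_{(0,T)} .$$
For $r\notin\mathcal P$, this proves approximate controllability. If moreover $T>T_0(r)$, it gives $|a_n|e^{-\lambda_{\ell,n}T}\le Ce^{-\varepsilon\lambda_{\ell,n}}\|f\|_{(0,T)}$, with $C$ and $\varepsilon>0$ independent of $\ell,n$. Since $j_{\ell,n}\ge2n$, summation gives \eqref{obsl}. This proves Theorem \ref{conc}(ii). Part (iii) is proved in \ref{appC}.

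\appendix
\section{Proofs of Lemmas \ref{bessel}, \ref{reson} and \ref{ingham}}\label{appA}
We write $\nu=\nu_\ell$.

\begin{proof}[Proof of Lemma \ref{bessel}]
The number $j_{\ell,1}^2$ is the minimum of $\int_0^1(f'^2+\nu^2\rho^{-2}f^2)\rho\,d\rho\big/\int_0^1f^2\rho\,d\rho$ under the condition $f(1)=0$. The first zero of $J_0$ exceeds $2$, so $j_{\ell,1}^2\ge\nu^2+4$.

The function $y=\sqrt xJ_\nu(x)$ solves $y''+(1+(\frac14-\nu^2)x^{-2})y=0$, and the coefficient is at most $17/16$ for $x\ge2$. By Sturm's theorem, the gaps between zeros are at least $4\pi/\sqrt{17}>3$.

Finally, $\|\psi\|_{B_\rho}^2$ is proportional to $I(\rho)=\int_0^\rho J_\nu(js)^2s\,ds$. Lommel's integral \cite[\S5.11]{watson} gives
$$I(\rho)=\frac{\rho^2}2J_\nu'(j\rho)^2+\frac12\Big(\rho^2-\frac{\nu^2}{j^2}\Big)J_\nu(j\rho)^2\ge\frac{\rho^2-\nu^2/j^2}{2\rho}\,I'(\rho).$$
So $I(\rho)/(\rho^2-\nu^2/j^2)$ is nonincreasing for $\rho\ge1$. As $\nu^2/j^2\le1-4j^{-2}$, this proves \eqref{doubling}.
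\end{proof}

\begin{proof}[Proof of Lemma \ref{reson}]
The constants depend only on $Q$. Let $Z=\{\cos(\pi a/m):1\le a<m\le Q\}$. Suppose that $x=j_{\ell,n}$ and $x'=j_{\ell+m,n'}$, with $1\le m\le Q$ and $|x-x'|\le1$. We claim that
\begin{equation}\label{res}
\dist(z,Z)\le C\big(|x-x'|+x^{-2}\big),\qquad\text{where } z=\frac{\nu+m/2}{x}.
\end{equation}
Put $y_l=J_{\nu+l}(x)$. Then $y_0=0$, $y_1\ne0$ and
$$y_{l+1}=\frac{2(\nu+l)}xy_l-y_{l-1}.$$
Since $x\ge\max(\nu,2)$, we have $|y_l|\le C|y_1|$ for $l\le Q+1$. Also $J'_{\nu+m}(x)=(y_{m-1}-y_{m+1})/2$. Bessel's equation of order $\nu+m$ has bounded coefficients between $x$ and $x'$, so $|J'_{\nu+m}|\le C|y_1|$ there. As $J_{\nu+m}(x')=0$, we get $|y_m/y_1|\le C|x-x'|$.

On the other hand, the recurrence shows that $y_m/y_1=D(z,1/x)$. Here $D(z,\epsilon)$ is the tridiagonal determinant of size $m-1$ with diagonal entries $2z+(2l-m)\epsilon$, $1\le l<m$, and off-diagonal entries $1$. Reversing the order of the indices shows that $D$ is even in $\epsilon$. Moreover, $D(z,0)$ is the Chebyshev polynomial $\mathsf U_{m-1}(z)$, whose zeros are simple and belong to $Z$. Since $z$ is bounded,
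$$c\,\dist(z,Z)\le|\mathsf U_{m-1}(z)|\le|y_m/y_1|+Cx^{-2},$$
and \eqref{res} follows.

(i) Let $l\le2\Lambda$ be an integer and let $x\in\mathcal R_\Lambda\cap[l,l+1]$. By \eqref{res}, $|\nu-\zeta l|\le C\Lambda^{1/2}$ for some $\zeta\in Z$. This leaves $O(\Lambda^{1/2})$ degrees, each with at most one frequency in $[l,l+1]$. Summing over $l$ gives (i).

(ii) Suppose that three degrees $\ell<\ell+m_1<\ell+m_2\le\ell+Q$ have a frequency in the interval, and let $x$ be that of degree $\ell$. By \eqref{res}, the two numbers $(\nu+m_1/2)/x$ and $(\nu+m_2/2)/x$ are within $O(k^{-2})$ of the finite set $Z$. Their difference lies between $1/(2x)$ and $Q/(2x)$. This is impossible for large $k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ingham}]
Taking coordinates, we may assume that the $f_l$ are scalars. The first inequality is Ingham's direct inequality, and uses only the gap $\delta$.

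For the second one, write $\hat\phi(\omega)=\int\phi(s)e^{i\omega s}ds$, and take $\phi\in C_c^\infty(-\varepsilon,\varepsilon)$ with $\hat\phi(0)=1$. Define $\phi_l\in C_c^\infty(-\varepsilon,\varepsilon)$ by
$$\hat\phi_l(\omega)=\hat\phi(\omega-\omega_l)\prod_{0<|m-l|<4}\frac{\omega-\omega_m}{\omega_l-\omega_m}.$$
Then $|\hat\phi_l(\omega)|\le C(1+|\omega-\omega_l|)^{-2}$, with $C=C(\varepsilon,\delta)$. By Schur's test the Gram matrix of the $\phi_l$ is bounded, so $\sum_l|\int f\phi_l|^2\le C\int_{-\varepsilon}^\varepsilon|f|^2$. Furthermore,
$$\int f\phi_l\,ds=f_l+\sum_{|m-l|\ge4}\hat\phi_l(\omega_m)f_m .$$
The matrix in the last sum has row and column sums $O(1/L)$. Its norm is at most $1/2$ for large $L$, and the result follows.
\end{proof}

\section{Proof of Proposition \ref{geom}}
Assume that $d=2$, or that $x\cdot\n>0$ on $\partial\Omega$. Suppose that \eqref{H} fails for a plane $\Pi$, and let $x^*$ be any point of $\Pi\cap\partial\Omega$ nearest to the origin. In both cases $\n_\Pi(x^*)\ne0$. So $\Pi\cap\partial\Omega$ is a smooth curve near $x^*$, and $\n_\Pi(x^*)$ is parallel to $x^*$. Hence
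$$|x^*\cdot\n(x^*)|=|x^*|\,|\n_\Pi(x^*)|>r\,|\n_\Pi(x^*)|,$$
and the first inequality of \eqref{H} holds near $x^*$. The second must then fail: $\n(x)$ is parallel to $x$ along the curve near $x^*$, and $|x|$ is constant on it. The set of nearest points is thus open and closed in the circle $\Pi\cap\{|x|=|x^*|\}$, which is therefore a contact circle.

If $d=2$, connectedness implies that $\Omega$ is the disc bounded by this circle. Conversely, suppose that $x\cdot\n>0$ on $\partial\Omega$. Each ray from the origin then meets $\partial\Omega$ once. A contact circle in $\Pi$ is then the whole of $\Pi\cap\partial\Omega$, and \eqref{H} fails. This proves (i) and the first assertion of (ii).

Now let the centre $x_0$ vary. The points where $\n(x)$ is parallel to $x-x_0$ are the critical points of $|x-x_0|^2$ on $\partial\Omega$. For almost every $x_0$ this is a Morse function \cite[\S6]{milnor}, so they are finite in number. If $\Omega$ is a ball not centred at $x_0$, there are two of them. This completes (ii).

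For (iii), let $y\in\partial\Omega$ be farthest from some fixed point. Then $\Omega$ lies in a ball tangent at $y$, and the principal curvatures at $y$ are positive. So $D=\{x\in\Omega:(x-y)\cdot\n(y)>-\varepsilon\}$ is convex for small $\varepsilon>0$. Every two-dimensional plane through $x_0\in D$ contains infinitely many rays that leave $D$ through $\partial\Omega$. At their exit points the tangent hyperplane misses $D$, and hence $\overline B$. For almost every $x_0$, only finitely many of these points are critical. Any other one satisfies \eqref{H}.\qed

\section{Additional result on the minimal time $T_0(r)$}\label{appC}
We prove Theorem \ref{conc}(iii). Let $\phi$ be a normalized eigenfunction of the unit ball with indices $(\ell,n)$. The trace theorem gives $|\Phi_{\ell,n}(r)|=\|\phi\|_S\le Cj_{\ell,n}$, so $T_0(r)\ge0$.

In $B$ we have $(1-\lambda_{\ell,n}A_B^{-1})\phi=b$, where $b(\rho\theta)=(\rho/r)^\ell\phi(r\theta)$ and $\|b\|_B\le|\Phi_{\ell,n}(r)|$. In degree $\ell$, the eigenvalues of $1-\lambda_{\ell,n}A_B^{-1}$ are $1-(rj_{\ell,n}/j_{\ell,m})^2$, $m\ge1$. Also $\|\phi\|_B\ge e^{-Cj_{\ell,n}}$ by the spectral inequality of \cite{JL}. Therefore
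$$|\Phi_{\ell,n}(r)|\ge e^{-Cj_{\ell,n}}\min\Big\{1-r,\ \min_{m<n}\Big|r-\frac{j_{\ell,m}}{j_{\ell,n}}\Big|\Big\}.$$
For $r\notin\mathcal P$, it follows that $T_0(r)=0$ unless $r$ lies in infinitely many of the intervals $|r-j_{\ell,m}/j_{\ell,n}|<e^{-j_{\ell,n}}$, $m<n$. The series $\sum_{\ell,n}n\,e^{-sj_{\ell,n}}$ converges for every $s>0$. So these radii, together with the countable set $\mathcal P$, form a set of Hausdorff dimension zero.

Finally, for each $N$, the set of the $r$ such that $|\Phi_{0,n}(r)|<\exp(-j_{0,n}^3)$ for some $n\ge N$ is open. It is dense, since it contains the quotients $j_{0,m}/j_{0,n}$ with $m<n$ and $n\ge N$. By Baire's theorem, the intersection of these sets, with $\mathcal P$ removed, is a dense $G_\delta$ set. On it, $T_0=+\infty$.\qed

\end{document}
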